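\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathtools}
\usepackage{amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Diffusion at Absolute Zero: Sharp Regularity of the Moreau Curve for Arbitrary Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion at absolute zero samples from $\pi\propto e^{-F-G}$ by following the curve of densities $\pi^t$ in which $G$ is replaced by its Moreau envelope with parameter $t$. Habring, Falk, and Pock proved that this curve is Lipschitz in total variation if the prox of $G$ is single-valued and certain growth conditions hold. Their constant depends on $G$. We prove bounds that require neither convexity, continuity, nor a unique prox. For $F=0$ they read $\|\pi^t-\pi^s\|_{\TV}\le\kappa_d|\log(t/s)|$, and we find the optimal constant $\kappa_d\approx d/8$ in every dimension. The Fisher--Rao length of the curve is only of order $\sqrt d$, and we obtain annealing schedules of optimal size. Finally, for smooth $F$ and weakly convex $G$, the curve is Lipschitz up to $t=0$ if and only if $\nabla G\in L^2(\pi)$. For locally Lipschitz $G$ and $d\ge2$, the condition $\nabla G\in L^p(\pi)$ suffices for $p>d$, but not for $p=d$.
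\end{abstract}

\section{Introduction}
We study the approximation of a Gibbs density $\pi\propto e^{-U}$ on $\R^d$, where $U=F+G$, by the densities
\begin{equation}\label{eq:curve}
\pi^t=\frac{e^{-U^t}}{Z_t},\quad U^t=F+M_G^t,\quad Z_t=\int e^{-U^t}dx .
\end{equation}
Here $M_G^t(x)=\inf_y G(y)+\frac1{2t}\|x-y\|^2$ is the Moreau envelope and $M_G^0=G$. We call $(\pi^t)_t$ the \emph{Moreau curve}. The sampler \emph{diffusion at absolute zero} (DAZ) of Habring, Falk, and Pock \cite{daz} takes Langevin steps for $\pi^{t_N},\dots,\pi^{t_0}$ along a schedule $t_N>\dots>t_0$. The speed of the curve determines how many levels are needed for each to be a good initialization of the next. Its behavior at zero determines the bias of the last level.

The main result of \cite{daz}, Proposition~2, states that the curve is Lipschitz in total variation (TV) on an interval $(0,t_{max})$. It assumes that $G$ is continuous and coercive, that its prox is single-valued for $t<t_{max}$ and does not increase large norms, and that
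\begin{equation}\label{eq:old}
\int\phi(\|x\|)^2e^{-U^{t_{max}}(x)}dx<\infty,
\end{equation}
where $\phi(r)$ is the supremum of the norms of the subgradients of $G$ on the ball of radius $r$. For multi-modal targets, uniqueness of the prox rules out the large parameters that motivate the method. The dependence of the constant on $G$ and $d$ is also left open. We improve the result in three ways.
\begin{enumerate}
\item We bound the speed of the curve for every lower semicontinuous $G$ that is bounded from below. For $F=0$ the bound depends only on $d$ and $t$, and its constant is optimal, both in TV and in the Hellinger distance (Theorem~\ref{thm:speed}).
\item The worst-case speed is of order $d$, but it cannot be sustained. For $F=0$, $O(\sqrt d)$ levels per halving of $t$ always suffice, even in R\'enyi divergence (Theorem~\ref{thm:length}). This order is optimal, while a schedule that does not depend on $G$ needs order $d$ levels.
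\item We characterize Lipschitz continuity up to $t=0$. If $\nabla F$ is Lipschitz and the prox is single-valued as in \cite{daz}, the necessary and sufficient condition is $\nabla G\in L^2(\pi)$. We also find the sharp integrability threshold when uniqueness is dropped (Theorem~\ref{thm:zero}).
\end{enumerate}

\subsection{Earlier Work on the Moreau Curve and on Annealing}
For convex $L$-Lipschitz $G$, a bias of order $tL^2$ was established in \cite{dmp}; see \cite{xz} for a recent Wasserstein version. The journal version \cite{dazj} of \cite{daz} proves Lipschitz continuity of the curve for Lipschitz $\nabla F$ and weakly convex $G$. It assumes convexity outside a ball and a variant of \eqref{eq:old}. Convergence of the whole annealing procedure is shown in \cite{hz} for smooth potentials and small $t$, and in \cite{xzz} for convex $G$. In \cite{xzz} the curve enters through R\'enyi divergences between consecutive levels.

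Several of our tools come from other settings. If $F=0$ and $G$ is the indicator of a set, $Z_t$ is a rescaled Wills functional, which is studied in \cite{lotz} for convex sets and in \cite{mourtada} for general sets. Upper curvature bounds are known to make the score sub-Gaussian \cite{ac}. We combine this principle with the Stein equation of the Gamma law \cite{luk}. The use of a convex log-partition function to obtain schedules of square-root size, and the gap between adaptive and non-adaptive schedules, go back to \cite{svv} in the case of tempering. For log-concave functions, the first variation of integrals such as $Z_t$ is computed in \cite{cf,rotem}.

\section{The Moreau Curve of an Arbitrary Potential}
The following assumption is in force throughout.
\begin{ass}\label{ass:basic}
$F:\R^d\to\R$ is Borel, $G:\R^d\to\R\cup\{\infty\}$ is proper and lower semicontinuous, both are bounded from below, and $Z_t<\infty$ for some $t>0$.
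\end{ass}
Since $Z_t$ is nondecreasing, $\pi^t$ is defined for $0<t<T_*\coloneqq\sup\{t:Z_t<\infty\}$. We write $M^t=M_G^t$, $k=d/2$, $\E_t$ for the expectation under $\pi^t$, and $\varphi_t$ for the density of $\Nc(0,tI)$. We use $\|\mu-\nu\|_{\TV}=\frac12\|\mu-\nu\|_{L^1}$ and
\[
H(\mu,\nu)=2\|\sqrt\mu-\sqrt\nu\|_{L^2},\quad R_2(\mu\|\nu)=\log\int\frac{\mu^2}{\nu}.
\]
The function $M^t-\frac1{2t}\|\cdot\|^2$ is a finite infimum of affine functions and hence concave. Thus $M^t$ is locally Lipschitz, and we may define
\[
Q_t=\tfrac t2\|\nabla M^t\|^2,\quad m(t)=\E_tQ_t,\quad V(t)=\Var_{\pi^t}Q_t .
\]

\begin{lemma}\label{lem:tangent}
Wherever $M^t$ is differentiable, for all $s>0$,
\begin{equation}\label{eq:tangent}
M^s\le M^t+(t/s-1)Q_t .
\end{equation}
Consequently, for $0<t<T<T_*$,
\begin{equation}\label{eq:expmom}
e^{(1-t/T)m(t)}\le \E_te^{(1-t/T)Q_t}\le Z_T/Z_t .
\end{equation}
\end{lemma}
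\begin{proof}
The infimum defining $M^t(x)$ is attained at some $y$. The function $G(y)+\frac1{2t}\|\cdot-y\|^2$ touches $M^t$ from above at $x$, so $\nabla M^t(x)=(x-y)/t$ and $Q_t(x)=\frac1{2t}\|x-y\|^2$. Using $y$ as a competitor for $M^s(x)$ gives \eqref{eq:tangent}. The case $s=T$ and Jensen's inequality give \eqref{eq:expmom}.
\end{proof}

\begin{lemma}\label{lem:speed}
The function $m$ is locally bounded on $(0,T_*)$, and for $0<s<t<T_*$,
\begin{align}
\|\pi^t-\pi^s\|_{\TV}&\le\log\frac{Z_t}{Z_s}=\int_s^tm(r)\frac{dr}r,\label{eq:logZ}\\
\|\pi^t-\pi^s\|_{\TV}&\le\int_s^t\E_r(Q_r-m(r))_+\frac{dr}r,\label{eq:tv}\\
H(\pi^t,\pi^s)&\le\Lc(s,t)\coloneqq\int_s^t\sqrt{V(r)}\,\frac{dr}r.\label{eq:hell}
\end{align}
\end{lemma}
\begin{proof}
Local boundedness follows from \eqref{eq:expmom}. For fixed $x$, $\beta\mapsto M^{1/\beta}(x)$ is concave, so $r\mapsto M^r(x)$ is locally Lipschitz. As \eqref{eq:tangent} is an equality at $s=t$, we have $r\partial_rM^r=-Q_r$ for almost all $(x,r)$. Tonelli's theorem yields $Z_t-Z_s=\int_s^tm(r)Z_r\,dr/r$, and hence the identity in \eqref{eq:logZ}. The inequality there follows from $\pi^t\ge(Z_s/Z_t)\pi^s$, which bounds the distance by $1-Z_s/Z_t$. Moreover,
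\[
r\partial_r\pi^r=(Q_r-m(r))\pi^r
\]
almost everywhere. Integration gives \eqref{eq:tv}, and Minkowski's inequality for $2\partial_r\sqrt{\pi^r}$ gives \eqref{eq:hell}.
\end{proof}
Thus the curve is always locally Lipschitz on $(0,T_*)$, and $\Lc(s,t)$ is its Fisher--Rao length.

\subsection{Optimal Lipschitz Constants}
For explicit bounds we need one number that controls $F$.
\begin{ass}\label{ass:F}
$F$ is locally Lipschitz, $0<T<T_*$, and $\E_r\|\nabla F\|^2\le b^2$ for some $b\ge0$ and all $r\in(0,T]$. We set
\[
\eta(t)=\tfrac12\big(b\sqrt{dt}+b^2t\big).
\]
\end{ass}
\begin{remark}\label{rem:b}
If $F$ is Lipschitz, its Lipschitz constant serves as $b$ for every $G$. If $\nabla F$ is Lipschitz and $Z_0>0$, a finite $b$ exists for every $T<T_*$, by \eqref{eq:Fmom} below and $\pi^r\le(Z_T/Z_0)\pi^T$. For denoising, where $F=\frac1{2\sigma^2}\|\cdot-y\|^2$ and $G\ge0$, let $\nu=\Nc(y,\sigma^2I)$ and $\Lambda=\int G\,d\nu$. Jensen's inequality gives $\pi^r\le e^\Lambda\nu$ and $\E_rF\le2\log\E_re^{F/2}\le2\Lambda+d$. Hence $b^2=(4\Lambda+2d)/\sigma^2$ is admissible.
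\end{remark}

\begin{lemma}\label{lem:stein}
Let Assumption~\ref{ass:F} hold and $0<t\le T$. Then $m(t)\le k+\eta(t)$. If $w\in C^1([0,\infty))$ is nonnegative and nondecreasing and $w'$ has polynomial growth, then
\begin{equation}\label{eq:stein}
\E_t\big[(Q_t-k)w(Q_t)-Q_tw'(Q_t)\big]\le\eta(t)\sup w,
\end{equation}
where the right side is read as zero if $b=0$.
\end{lemma}
\begin{proof}
The field $v(p)=w(\|p\|^2/2)p$ has the positive semidefinite Jacobian $Dv=wI+w'pp^\top$. A mollification $M_\varepsilon$ of $M^t$ satisfies $t\nabla^2M_\varepsilon\preceq I$. With $P_\varepsilon=\sqrt t\,\nabla M_\varepsilon$ we get
\[
\sqrt t\operatorname{div}(v\circ P_\varepsilon)=\tr\big(Dv(P_\varepsilon)\,t\nabla^2M_\varepsilon\big)\le\tr Dv(P_\varepsilon).
\]
Multiply by $\chi(x/R)\pi^t(x)$, where $\chi\ge0$ is smooth, compactly supported, and equal to one near the origin, and integrate by parts. As $\varepsilon\to0$, $P_\varepsilon$ stays locally bounded and converges almost everywhere to $P=\sqrt t\,\nabla M^t$. Then let $R\to\infty$. Dominated convergence applies since $\nabla F\in L^2(\pi^t)$ and $Q=Q_t=\|P\|^2/2$ has all moments by \eqref{eq:expmom}. The result is
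\[
\E_t\big[v(P)\cdot(P+\sqrt t\,\nabla F)\big]\le\E_t\big[d\,w(Q)+2Qw'(Q)\big].
\]
By Cauchy--Schwarz, the left side of \eqref{eq:stein} is therefore at most $\frac12b\sqrt t\sqrt{2m(t)}\sup w$, and at most zero if $b=0$. For $w=1$ this says $2m\le d+b\sqrt t\sqrt{2m}$, so $\sqrt{2m}\le\sqrt d+b\sqrt t$. This proves \eqref{eq:stein}, whose case $w=1$ is the bound on $m$.
\end{proof}

Let $\Gamma$ be a Gamma variable with shape $k$ and unit scale, so that $\E\Gamma=k$ and $\E\Gamma^2=k(k+1)$. For $F=0$, the next lemma says that $Q_t$ is dominated in convex order by the mixture of $0$ and $\Gamma$ that has the same mean.

\begin{lemma}\label{lem:order}
Let Assumption~\ref{ass:F} hold, $0<t\le T$, $c>0$, and $\lambda=\E(\Gamma-c)_+/k\in(0,1)$. Then
\[
\E_t(Q_t-c)_+\le\lambda m(t)+(1-\lambda)\eta(t).
\]
\end{lemma}
\begin{proof}
Let $g(q)=(q-c)_+-\lambda q$, so that $\E g(\Gamma)=0$, and put
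\[
w(q)=q^{-k}e^q\int_q^\infty g(u)u^{k-1}e^{-u}du .
\]
This function is $C^1$ on $(0,\infty)$ and solves $(q-k)w-qw'=g$. For $q\le c$, the identity $\E g(\Gamma)=0$ gives
\[
w(q)=\lambda q\int_0^1u^ke^{q(1-u)}du,
\]
which is increasing, smooth up to $q=0$, and zero there. Let $\gamma=c-(1-\lambda)k=c-\E\min(\Gamma,c)\ge0$. For $u\ge c$ we have $g(u)=(1-\lambda)(u-k)-\gamma$. Since $\int_q^\infty(u-k)u^{k-1}e^{-u}du=q^ke^{-q}$, we find for $q\ge c$
\[
w(q)=1-\lambda-\gamma\int_1^\infty u^{k-1}e^{-q(u-1)}du,
\]
which is nondecreasing as well. Hence $0\le w\le1-\lambda$, and $w'$ is bounded by the differential equation. Now \eqref{eq:stein} gives $\E_tg(Q_t)\le(1-\lambda)\eta(t)$.
\end{proof}

Define $\sigma_1=1/\sqrt2$, $\sigma_d=(d+2)/4$ for $d\ge2$, and
\begin{equation}\label{eq:kappa}
\kappa_d=\max_{0\le\theta\le1}\theta\,\E(\Gamma-\theta k)_+ .
\end{equation}
For example, $\kappa_2=1/e$. The choice $\theta=\frac12$ and the inequality $(q-c)_+\le q^2/(4c)$ show that
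\[
d/8\le\kappa_d\le(d+2)/8 .
\]

\begin{theorem}\label{thm:speed}
Under Assumption~\ref{ass:F}, for $0<s<t\le T$,
\begin{multline*}
\|\pi^t-\pi^s\|_{\TV}\le\kappa_d\log\frac ts\\
+b\sqrt d\,(\sqrt t-\sqrt s)+\frac{b^2}2(t-s).
\end{multline*}
If $F=0$, then $T_*=\infty$, and for all $0<s<t$,
\[
\|\pi^t-\pi^s\|_{\TV}\le\kappa_d\log\frac ts,\quad H(\pi^t,\pi^s)\le\sigma_d\log\frac ts .
\]
Neither $\kappa_d$ nor $\sigma_d$ can be decreased in any dimension.
\end{theorem}
\begin{proof}
Fix $r\le T$ and write $m=m(r)$, $\eta=\eta(r)$. We claim that $\E_r(Q_r-m)_+\le\kappa_d+\eta$. This is clear if $m=0$. Otherwise apply Lemma~\ref{lem:order} with $c=m$. If $m\le k$, then $\lambda m\le\kappa_d$ by \eqref{eq:kappa} with $\theta=m/k$. If $m>k$, Lemma~\ref{lem:stein} gives
\[
\lambda m=\E(\Gamma-m)_++\lambda(m-k)\le\kappa_d+\lambda\eta .
\]
The claim follows in both cases, and \eqref{eq:tv} gives the first bound.

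Let $F=0$, and let $G_R$ equal $G$ on the closed ball of radius $R$ and $\infty$ elsewhere. For large $R$ it is proper, and its normalizing constants $Z_t^R$ are finite for all $t$. By \eqref{eq:logZ} and $m\le k$, we have $Z_t^R\le(t/s)^kZ_s^R\le(t/s)^kZ_s$ for $t>s$. Monotone convergence as $R\to\infty$ shows $T_*=\infty$.

Next, \eqref{eq:stein} with $w(q)=q$ gives $\E_rQ_r^2\le(k+1)m$. Hence
\[
V(r)\le\max_{0\le u\le k}u(k+1-u)=\sigma_d^2,
\]
and \eqref{eq:hell} applies. Optimality is proved in Section~\ref{sec:two}.
\end{proof}

\subsection{Length of the Curve and Annealing Schedules}
For $\beta>1/T_*$ let $\psi(\beta)=\log Z_{1/\beta}$, and let $a(t)=t\,m(t)$. The Moreau curve is in general not an exponential family. However, the usual identities for such families survive as inequalities in the direction we need.

\begin{lemma}\label{lem:convex}
The function $\psi$ is convex, with subgradient $\psi'(\beta)\coloneqq-a(1/\beta)$ at $\beta$. The function $a$ is nondecreasing and $V\le a'$ almost everywhere. If $\beta\pm h>1/T_*$, then
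\begin{multline}\label{eq:renyi}
R_2\big(\pi^{1/\beta}\|\pi^{1/(\beta+h)}\big)\\
\le\psi(\beta+h)-2\psi(\beta)+\psi(\beta-h).
\end{multline}
\end{lemma}
\begin{proof}
Let $t=1/\beta$. By \eqref{eq:tangent} and Jensen's inequality,
\[
\psi(\beta+h)-\psi(\beta)\ge\log\E_te^{-htQ_t}\ge-h\,a(t).
\]
So $\psi$ has a supporting line at every point, which proves convexity and the monotonicity of $a$. By \eqref{eq:expmom}, the middle term is $-ha(t)+\frac12h^2t^2V(t)+o(h^2)$. The left side is $\int_\beta^{\beta+h}\psi'$, which equals $-ha(t)+\frac12h^2t^2a'(t)+o(h^2)$ if $a$ is differentiable at $t$. Thus $V(t)\le a'(t)$ at such points. Finally, concavity in $\beta$ gives
\[
2M^{1/\beta}-M^{1/(\beta+h)}\ge M^{1/(\beta-h)}.
\]
Inserting this into the definition of $R_2$ yields \eqref{eq:renyi}.
\end{proof}

\begin{theorem}\label{thm:length}
Let Assumption~\ref{ass:F} hold, $D=d/2+\eta(T)$, $0<s<t\le T$, and $\ell=\log(t/s)$. Then
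\[
\Lc(s,t)\le\sqrt{D\,\ell(\ell+1)} .
\]
If $2t\le T$, then for every $\varepsilon>0$ there is a schedule $s=t_0<\dots<t_N=t$ with
\[
N\le\lceil\log_2(t/s)\rceil\big(2+10\sqrt D/\varepsilon\big)
\]
such that $R_2(\pi^{t_n}\|\pi^{t_{n+1}})\le\varepsilon^2$ and $R_2(\pi^{t_{n+1}}\|\pi^{t_n})\le\varepsilon^2$ for all $n<N$. For $F=0$ this holds for all $s<t$ with $D=d/2$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:stein} gives $m\le D$ on $(0,T]$, and Lemma~\ref{lem:convex} gives $\int_s^uV\le a(u)$. Writing $1/r=1/t+\int_r^tu^{-2}du$, we obtain
\[
\int_s^tV(r)\frac{dr}r\le\frac{a(t)}t+\int_s^t\frac{a(u)}{u^2}du\le D(1+\ell).
\]
The length bound follows by Cauchy--Schwarz.

For the schedule, split $[1/t,1/s]$ into $\lceil\log_2(t/s)\rceil$ blocks $[\beta_0,\beta_1]$ with $\beta_1\le2\beta_0$, and fix one block. For $j\ge1$, its $2^j$ dyadic subintervals of generation $j$ have length $h\le2^{-j}\beta_0$. Give such an interval $[\beta,\beta+h]$ the cost
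\[
h\big(\psi'(\beta+2h)-\psi'(\beta-h)\big).
\]
By \eqref{eq:renyi} and convexity, the cost bounds both R\'enyi divergences between the endpoints. On $[\beta_0/2,\infty)$, the function $\psi'$ is nondecreasing with values in $[-2D/\beta_0,0]$. By telescoping, the costs of generation $j$ sum to at most $6D2^{-j}$. With $X=\sqrt{6D}/\varepsilon$, the number of dyadic intervals of cost above $\varepsilon^2$ is thus at most
\[
\sum_{j\ge1}\min\{2^j,X^22^{-j}\}\le4X\le10\sqrt D/\varepsilon .
\]
Start from the two halves of the block and keep bisecting every interval of cost above $\varepsilon^2$. Each bisection adds one interval, so we end with at most $2+10\sqrt D/\varepsilon$ of them.
\end{proof}
For the TV-L2 denoising models in \cite{daz}, with bounded data and fixed model parameters and $T$, Remark~\ref{rem:b} gives $D=O(d)$.

\subsection{Consistency at Zero}
In this subsection $G$ is finite and locally Lipschitz. Then $Z_0>0$, and $Z_t\downarrow Z_0$ as $t\downarrow0$, because $M^t\uparrow G$ pointwise \cite[Theorem~1.25]{rw}. We call the curve \emph{Lipschitz up to zero} if it is Lipschitz in TV on $[0,T]$ for every $T<T_*$.

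\begin{proposition}\label{prop:equiv}
The following are equivalent:
\begin{enumerate}
\item[(i)] the curve is Lipschitz up to zero;
\item[(ii)] $\|\pi^t-\pi\|_{\TV}=O(t)$ as $t\to0$;
\item[(iii)] $Z_t-Z_0=O(t)$ as $t\to0$.
\end{enumerate}
Each of them implies $\nabla G\in L^2(\pi)$.
\end{proposition}
\begin{proof}
Clearly (i) implies (ii). For $x$ in the unit ball $B$ and $t\le1$, all minimizers in $M^t(x)$ lie in a fixed ball, on which $G$ is Lipschitz. Hence $G-M^t\le Ct$ on $B$, and $\pi^t(B)\le e^{Ct}\pi(B)Z_0/Z_t$. Under (ii) we also have $\pi^t(B)\ge\pi(B)-O(t)$, and (iii) follows.

Under (iii), \eqref{eq:expmom} gives $m(t)\le2\log(Z_{2t}/Z_0)=O(t)$. So $m(t)/t$ is bounded on $(0,T]$, and (i) follows from \eqref{eq:logZ}, which extends to $s=0$ by continuity.

Finally, the competitor $y=x-t\nabla G(x)$ shows that $\liminf_{t\to0}(G-M^t)/t\ge\frac12\|\nabla G\|^2$ almost everywhere. Since $Z_t-Z_0\ge\int(G-M^t)e^{-U}$, Fatou's lemma and (iii) give the last claim.
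\end{proof}

To verify (iii), we use the operator
\[
S_tf(x)=\sup_yf(y)e^{-\|x-y\|^2/(2t)}
\]
on nonnegative functions, with $S_0f=f$. It is sublinear and monotone in $f$ and $t$. It satisfies $S_te^{-W}=e^{-M_W^t}$, and in particular
\begin{equation}\label{eq:Sgauss}
S_t\varphi_u=(1+t/u)^k\varphi_{u+t}.
\end{equation}
The next lemma absorbs $F$ into the envelope.

\begin{lemma}\label{lem:reduce}
Let $\nabla F$ be $L$-Lipschitz and $f=e^{-U}$. There is $\tau>0$ such that $A\coloneqq\int S_{2\tau}(fe^{\tau\|\nabla F\|^2})<\infty$, and for all small $t$,
\[
Z_t\le\int S_{2t}f+2tA/\tau .
\]
\end{lemma}
\begin{proof}
Fix any $T\in(0,T_*)$ and let $L'=L+1/T$. As $U^T-\frac{L'}2\|\cdot\|^2$ is concave, for every $v\in\R^d$ and almost all $x$,
\[
v\cdot\nabla U^T(x)-U^T(x)\le\tfrac{L'}2\|v\|^2-U^T(x-v).
\]
So $\E_Te^{v\cdot\nabla U^T}\le e^{L'\|v\|^2/2}$, that is, $\nabla U^T$ is sub-Gaussian (cf.\ \cite{ac}). By \eqref{eq:expmom}, $\nabla M^T$ has Gaussian tails too. Their difference is $\nabla F$, so for some $c>0$,
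\begin{equation}\label{eq:Fmom}
\E_Te^{c\|\nabla F\|^2}<\infty .
\end{equation}
With $r=\|x-y\|$, smoothness and Young's inequality give
\begin{multline*}
-F(y)+\tau\|\nabla F(y)\|^2-\tfrac{r^2}{4\tau}\le-F(x)\\
+4\tau\|\nabla F(x)\|^2-\big(\tfrac1{8\tau}-\tfrac L2-2\tau L^2\big)r^2 .
\end{multline*}
Subtract $G(y)$ and take the supremum over $y$. For small $\tau$, this bounds the integrand of $A$ by $e^{-U^T+c\|\nabla F\|^2}$, so $A<\infty$. Similarly, if $4Lt\le1$,
\[
-F(x)-\tfrac{r^2}{2t}\le-F(y)+2t\|\nabla F(y)\|^2-\tfrac{r^2}{4t},
\]
so $e^{-U^t}\le S_{2t}(fe^{2t\|\nabla F\|^2})$. For $2t\le\tau$, convexity of the exponential gives $e^{2t\|\nabla F\|^2}\le1+\frac{2t}\tau e^{\tau\|\nabla F\|^2}$. Sublinearity and monotonicity of $S$ finish the proof.
\end{proof}

For $f=e^{-W}$ we write $J(f)=\int\|\nabla W\|^2f$.

\begin{lemma}\label{lem:logconcave}
Let $W:\R^d\to\R$ be convex and $f=e^{-W}$ integrable. There is $C_d$, depending only on $d$, such that for $0<t\le\tau$,
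\[
\int S_tf-\int f\le C_d\,t\Big(J(f)+\frac1\tau\int S_\tau f\Big).
\]
\end{lemma}
\begin{proof}
Let $z(t)=\int S_tf$ and assume $J=J(f)<\infty$.

First let $tJ\le z(0)$. The function $M_W^u(x)$ is jointly convex in $(x,u)$. Marginals of log-concave functions are log-concave \cite{prekopa}, so $z_R(u)=\int_{\|x\|\le R}S_uf$ is log-concave in $u>0$. It is also continuous at zero. Convexity gives $W-M_W^u\le\frac u2\|\nabla W\|^2$, and $\nabla W$ is bounded on the ball. The slope of $\log z_R$ at zero is therefore at most $J/(2z_R(0))$. Letting $R\to\infty$, we obtain
\[
z(t)\le z(0)e^{tJ/(2z(0))}\le z(0)+tJ .
\]

Now let $tJ>z(0)$. After translating and multiplying $f$ by a constant, $\min W=W(0)=0$. Let $K=\{W\le1\}$ and $K_u=K+\sqrt{2u}B$, with $B$ the closed unit ball. Then $K_u\subset\{M_W^u\le2\}$. By convexity, $\{M_W^u\le\alpha\}\subset\alpha K_u$ for $\alpha\ge1$. Integration over the levels shows that for $u\ge0$,
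\[
e^{-2}|K_u|\le z(u)\le(1+d!)\,|K_u| .
\]
By Steiner's formula \cite{schneider}, $|K+rB|$ is a polynomial in $r$ with nonnegative coefficients that starts with $|K|+r\Per(K)$. Hence
\[
|K_t|\le|K|+\sqrt{2t}\Per(K)+(t/\tau)|K_\tau| .
\]
For $0<\alpha<1/e$, the bounded convex set $\{f>\alpha\}$ contains $K$, so its perimeter is at least $\Per(K)$. By the coarea formula, $\Per(K)\le e\int\|\nabla f\|\le e\sqrt{z(0)J}$. As $z(0)<tJ$, the first two terms above are at most a constant times $tJ$. The third is at most $e^2tz(\tau)/\tau$. This bounds $z(t)$ as required.
\end{proof}

\begin{theorem}\label{thm:zero}
Let $\nabla F$ be Lipschitz and $G$ locally Lipschitz.
\begin{enumerate}
\item[(a)] If $G$ is weakly convex, or if $d=1$, the curve is Lipschitz up to zero if and only if $\nabla G\in L^2(\pi)$.
\item[(b)] If $d\ge2$ and $\nabla G\in L^p(\pi)$ for some $p>d$, the curve is Lipschitz up to zero.
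\item[(c)] Let $d\ge2$, $F=0$, and let $\omega>0$ be any function with $\omega(t)\to0$ as $t\to0$. There is a smooth $G$, with $G-\frac12\|\cdot\|^2$ bounded and $\nabla G\in L^d(\pi)$, such that $\limsup_{t\to0}\|\pi^t-\pi\|_{\TV}/\omega(t)=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Necessity in (a) is part of Proposition~\ref{prop:equiv}, and (c) is proved in Section~\ref{sec:wells}. Let $f$ and $\tau$ be as in Lemma~\ref{lem:reduce}. By that lemma and Proposition~\ref{prop:equiv}, it remains to show
\begin{equation}\label{eq:goal}
\int S_tf-\int f=O(t).
\end{equation}
Since $A<\infty$, we know that $\int S_{2\tau}f<\infty$ and that $\nabla F$ has all moments under $\pi$. The integrability assumed for $\nabla G$ thus holds for $\nabla U$.

Suppose $G$ is weakly convex, and choose $u>0$ such that $U+\frac1{2u}\|\cdot\|^2$ is convex. The functions $f_z=f\,\varphi_u(\cdot-z)$, $z\in\R^d$, are log-concave and integrable. As $f=\int f_z\,dz$, we have $S_tf\le\int S_tf_z\,dz$. Expanding the square gives
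\[
\int J(f_z)\,dz=J(f)+\frac du\int f<\infty .
\]
Splitting the kernel of $S_\tau$ into two equal factors gives
\[
S_\tau f_z(x)\le S_{2\tau}f(x)\,S_{2\tau}\varphi_u(x-z),
\]
which is integrable in $(x,z)$ by \eqref{eq:Sgauss}. Applying Lemma~\ref{lem:logconcave} to each $f_z$ and integrating over $z$ proves \eqref{eq:goal}.

In the remaining cases, $\nabla U\in L^p(\pi)$ with $p>d$ and $p\ge2$. Then $h=f^{1/p}$ is a continuous function in $W^{1,p}(\R^d)$. We use a pointwise Sobolev inequality in the manner of \cite{hajlasz}. Fix $q\in(d,p)$ and let $r=\|x-y\|$. Morrey's estimate \cite[Section~5.6.2]{evans} gives
\[
|h(y)-h(x)|\le Cr^{1-d/q}\|\nabla h\|_{L^q(B_{2r}(x))}\le r\,g(x),
\]
where $g^q$ is a constant multiple of the Hardy--Littlewood maximal function of $\|\nabla h\|^q$. As $p/q>1$, the maximal theorem yields $g\in L^p$. We now have $S_tf\le\sup_{r\ge0}(h+rg)^pe^{-r^2/(2t)}$. Taylor's formula, together with
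\[
ph^{p-1}gr\le h^p\tfrac{r^2}{2t}+\tfrac{p^2}2t\,h^{p-2}g^2,
\]
shows that
\begin{multline*}
(h+rg)^p\le h^p\big(1+\tfrac{r^2}{2t}\big)\\
+\tfrac{p^2}2(h+g)^p\big(t+r^2(1+r)^{p-2}\big).
\end{multline*}
Multiplying by $e^{-r^2/(2t)}$, we get $S_tf\le f+C_pt(h+g)^p$ for $t\le1$. Integration proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
If the prox of $G$ with parameter $t$ is single-valued everywhere, then $G+\frac1{2t}\|\cdot\|^2$ is convex \cite{wang}. So the functions $G$ admitted in \cite{daz} are weakly convex, and \eqref{eq:old} implies $\nabla G\in L^2(\pi)$. The converse fails: for $F=0$ and $G=\exp(\|x\|^4)$, part (a) applies, but \eqref{eq:old} is false for every $t_{max}$, because $M^t\le1+\frac1{2t}\|x\|^2$. Theorem~\ref{thm:zero} also covers minima of finitely many coercive quadratics, whose prox can be multi-valued for every $t$.
\end{remark}

\subsection{Relation to Gaussian Smoothing}
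Annealed Langevin sampling \cite{song} uses the curve $\pi*\varphi_t$. For independent $X\sim\pi$ and $\xi\sim\Nc(0,I)$, the function $t\partial_t\log(\pi*\varphi_t)$ is the conditional expectation of $\frac12\|\xi\|^2-k$ given $X+\sqrt t\,\xi$. The Fisher--Rao speed of this curve in the variable $\log t$ is therefore at most $\sqrt{d/2}$. By Theorem~\ref{thm:speed}, the Moreau curve with $F=0$ can be faster by a factor of order $\sqrt d$. By Theorem~\ref{thm:length}, its length is nevertheless at most $\sqrt{d/2}\,(\ell+\frac12)$. Over long ranges of $t$, the two curves thus obey the same bound to leading order.

\section{Examples}
We now prove the optimality statements. In all examples $F=0$.

\subsection{A Single Gaussian}
Let $G=\frac1{2u}\|\cdot\|^2$, so that $\pi^t=\varphi_{u+t}$, and let $\ell_u=\log\frac{u+t}{u+s}$. Then $\Lc(s,t)=\sqrt k\,\ell_u$. For $1\le\rho<2$ and $v>0$,
\[
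R_2(\varphi_{\rho v}\|\varphi_v)=-k\log\big(1-(\rho-1)^2\big)\ge k\log^2\rho,
\]
and the divergence is infinite for $\rho\ge2$. Every schedule with the divergence bounds of Theorem~\ref{thm:length} thus has $N\ge\sqrt k\,\ell_u/\varepsilon$. Since $\ell_u\to\ell$ as $u\to0$, the coefficient $\sqrt{d/2}$ in the length bound is optimal. For $\varepsilon\le1$ and $t\ge2s$, the number of levels is optimal up to an absolute factor.

\subsection{A Narrow and a Wide Mode}\label{sec:two}
Modes of different widths are a known obstacle for tempering \cite{wsh}. They are also extremal here. For $A>0$, define $G_n$ by $e^{-G_n}=\max\{n^{-k}\varphi_{1/n},A\varphi_n\}$, so that $G_n$ is a minimum of two quadratics. By \eqref{eq:Sgauss}, $S_te^{-G_n}$ is the maximum of
\[
(t+1/n)^k\varphi_{t+1/n}\quad\text{and}\quad A(1+t/n)^k\varphi_{n+t}.
\]
As $n\to\infty$, the first function tends to $t^k\varphi_t$ in $L^1$. The second is $A\varphi_n+o(1)$ in $L^1$ and tends to zero uniformly. Their minimum therefore tends to zero in $L^1$, and the Moreau curve of $G_n$ satisfies
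\[
\pi_n^t=\theta_t\varphi_t+(1-\theta_t)\varphi_n+o(1),\qquad\theta_t=\frac{t^k}{t^k+A},
\]
in $L^1$. The mass of $\varphi_n$ escapes to infinity. Hence the TV and Hellinger distances between $\pi_n^s$ and $\pi_n^t$ converge to those between $\mu^s$ and $\mu^t$, where $\mu^t=\theta_t\varphi_t+(1-\theta_t)\delta_\infty$ is a measure on $\R^d\cup\{\infty\}$.

We have $t\partial_t\log\mu^t=Q-k\theta_t$, where $Q=\frac1{2t}\|x\|^2$ on $\R^d$ and $Q(\infty)=0$. With $\theta=\theta_t$, it follows that as $s\to t$,
\begin{align*}
\|\mu^t-\mu^s\|_{\TV}/|\log(t/s)|&\to\theta\,\E(\Gamma-\theta k)_+,\\
H(\mu^t,\mu^s)/|\log(t/s)|&\to\sqrt{\theta k(k+1-\theta k)} .
\end{align*}
Every $\theta\in(0,1)$ arises from some $A$, and the suprema of the two limits are $\kappa_d$ and $\sigma_d$. This completes the proof of Theorem~\ref{thm:speed}.

The same family limits schedules that are fixed in advance. For $A=(st)^{k/2}$ we find $\theta_t-\theta_s=\tanh(\frac d8\log\frac ts)$. Apply this to each pair of consecutive levels. A schedule from $s$ to $t$ whose consecutive TV distances are at most $\varepsilon<1$ for \emph{every} $G$ must then have
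\[
N\ge\frac{d\,\log(t/s)}{8\operatorname{artanh}\varepsilon}.
\]
By Theorem~\ref{thm:speed}, the logarithmically spaced grid used in \cite{daz} achieves this guarantee with $N=\lceil\kappa_d\log(t/s)/\varepsilon\rceil$. For $\varepsilon\le\frac12$ it is thus optimal up to a constant among fixed schedules, whereas adapting the schedule to $G$ reduces the order from $d$ to $\sqrt d$.

\subsection{Many Small Wells}\label{sec:wells}
We prove Theorem~\ref{thm:zero}(c). Let $B_n$ be the open unit ball around $3ne_1$ and $\gamma_n=\int_{B_n}e^{-\|x\|^2/2}dx$. Choose $t_n\downarrow0$ with $\omega(t_n)\le\gamma_n/n$. Choose a finite set $Y_n\subset B_n$ so dense that every $x\in B_n$ has a point $y\in Y_n$ with
\[
\tfrac12\|y\|^2+\tfrac1{2t_n}\|x-y\|^2\le\tfrac12\|x\|^2+\tfrac12 .
\]
Consider the radial function that falls from one to zero, linearly in $\log\|x\|$, between the radii $r_1<r_2$. The $d$-th power of the norm of its gradient has integral proportional to $(\log(r_2/r_1))^{1-d}$. As $d\ge2$, this tends to zero with $r_1$. Placing mollified copies at the points of $Y_n$ gives $u_n\in C_c^\infty(B_n)$ with $0\le u_n\le1$, $u_n=1$ on $Y_n$, and $\int\|\nabla u_n\|^d\le2^{-n}$. We take $r_2$ so small that $E_n=B_n\setminus\operatorname{supp}u_n$ carries at least half of the integral $\gamma_n$.

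Let $G=\frac12\|\cdot\|^2-\sum_nu_n$. This function is smooth, differs from $\frac12\|\cdot\|^2$ by at most one, and satisfies $\nabla G\in L^d(\pi)$. On $E_n$ we have $M^{t_n}\le G-\frac12$, so
\[
\pi^{t_n}(E_n)\ge e^{1/2}\frac{Z_0}{Z_{t_n}}\,\pi(E_n),\qquad\pi(E_n)\ge\frac{\gamma_n}{2Z_0}.
\]
Since $Z_{t_n}\to Z_0$, there is $c>0$ such that $\|\pi^{t_n}-\pi\|_{\TV}\ge c\gamma_n\ge cn\,\omega(t_n)$ for all large $n$. \qed

\section{Conclusion and Future Work}
For $t>0$, the regularity of the Moreau curve follows from two properties shared by all envelopes: concavity in $1/t$ and semiconcavity in $x$. Regularity of $G$ matters only at $t=0$, where we identified sharp integrability conditions. Our results concern the curve itself and do not bound the mixing time of the Langevin steps at each level. The adapted schedule also depends on the normalizing constants. Estimating it from samples during a run of DAZ, and finding the optimal dependence on $b$ for $F\neq0$, remain open.

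\end{document}
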